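# Aggregates in place of eigenvectors: near-optimal piecewise constant coarse spaces for Darcy flow in high-contrast media

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much the non-overlapping spectral multigrid preconditioner of Ye, Fu, Chung and Huang gains by using local eigenvectors rather than piecewise constants. For the two-point flux discretization with an arbitrary orthotropic permeability, we prove that $k$ local eigenvectors can be replaced by the indicator functions of at most $(1+\varepsilon)k$ aggregates of cells. In two dimensions the aggregates are connected, and the weak approximation constant grows by at most a factor $C_\varepsilon$. In three dimensions the factor is $C_\varepsilon\log^2(2n)$ for connected aggregates in an element of $n$ cells, and $C_\varepsilon\log(2k)$ if connectedness is not required. Explicit media show that the factor $\log k$ is necessary in three dimensions, and that exactly $k$ aggregates can lose a factor of order $k$. We deduce a three-grid condition number bound for damped Jacobi smoothers. The results are existence theorems, and their constants are large.

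## 1. Introduction

Pressure solves take up much of the cost of subsurface flow simulation. When the permeability varies over many orders of magnitude, a multilevel solver needs coarse spaces adapted to the medium. Local spectral problems provide such spaces for general coefficients [2, 3, 4]. For cell-centered discretizations, Ye, Fu, Chung and Huang [1] pose these problems on non-overlapping elements and obtain a nested hierarchy. They interpret its spaces as enhancements of the piecewise constant pressure spaces of geometric multigrid.

A piecewise constant space can also be enhanced by cutting each element into several aggregates. The restriction matrix then has one unit entry per cell, and the coarse matrix is again a two-point flux matrix. This raises a natural question: *for an arbitrary permeability, can about $k$ aggregates do the work of $k$ eigenvectors?*

Several partial answers are known. Zhong, Fu and Zhong [7] replace the first spectral space of [1] by indicator functions of the high-conductivity components and of the background. Their bound assumes that the coefficient varies by a bounded factor on each of these sets, and it depends on their shapes. Napov and Notay [6] construct aggregates of prescribed quality, without comparing their number to the dimension of a spectral space.

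Related results exist for normalized graph Laplacians. Let $\lambda_k$ be the first eigenvalue omitted when $k$ eigenvectors are kept, so that the spectral space has weak approximation constant $1/\lambda_k$. Kwok et al. [8, Lemma 3.1] approximate one function to this accuracy by a step function with $O(k)$ steps, but the partition depends on the function. A coarse space needs a single partition for all functions. Oveis Gharan and Trevisan [10] find at most $k$ parts of inner conductance $\Omega(\lambda_k/k^2)$, which gives the constant $O(k^4/\lambda_k^2)$ by Cheeger's inequality. The square is a serious loss, since $1/\lambda_k$ can grow with the resolution and the contrast. Sinop [11] rounds a subspace to a partition when a nearby partition is assumed to exist.

The goal of this paper is to obtain a single partition with a bound linear in $1/\lambda_k$. With $(1+\varepsilon)k$ connected aggregates, we lose a factor $C\varepsilon^{-4}$ in two dimensions and $C\varepsilon^{-4}\log^2(2n)$ in three, where $n$ is the number of cells. Without connectedness, the loss in three dimensions is $C\varepsilon^{-4}\log(2k)$, which is optimal in $k$. None of these factors depends on the permeability.

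A similar contrast between planar and general graphs occurs in the higher-order Cheeger inequalities of [9], from which we borrow the use of padded partitions and of hypercube examples. Our main step is different. We build an auxiliary network that drains into about $k$ cells, and we modify its flow until it bifurcates in only a few cells. The drainage basins are the aggregates.

Section 2 fixes the discretization and notation, and Section 3 describes the preconditioner. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 compares aggregation with the optimal global coarse space, and Section 7 concludes.

## 2. Preliminaries

### 2.1. The model problem and the discretization

We consider $-\operatorname{div}(\mathbb K\nabla p)=f$ in a box $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, with a no-flow boundary condition. The mesh is uniform and Cartesian, and $\mathbb K$ is diagonal, positive and constant on each cell. As in [1], $\widetilde{\mathbb K}$ is obtained by dividing each entry of $\mathbb K$ by the square of the corresponding mesh size.

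Let $W_h$ be the space of cellwise constant functions. For an interior face $e$, let $[v]_e$ be the jump of $v$, and let $c_e$ be the harmonic average of the two normal components of $\widetilde{\mathbb K}$. For a cell $x$, put $s_x=\operatorname{tr}\widetilde{\mathbb K}(x)$, and write $s(P)=\sum_{x\in P}s_x$. On a box $K$ of cells we define

$$
a_K(v)=\sum_{e\text{ interior to }K}c_e[v]_e^2,\qquad \|v\|_K^2=\sum_{x\in K}s_xv_x^2 .
$$

For vector-valued functions, these forms are summed over the components. The system matrix $\mathsf A$ represents $a_\Omega$, and $\mathsf S=\operatorname{diag}(s_x)$.

If $e$ separates $x$ and $y$, with normal components $\kappa_x$ and $\kappa_y$, the Cauchy–Schwarz inequality gives $c_e[v]_e^2\le2(\kappa_xv_x^2+\kappa_yv_y^2)$. Hence

$$
a_K(v)\le4\|v\|_K^2. \tag{2.1}
$$

Throughout, $C$ denotes an absolute constant, $C_\varepsilon$ depends only on $\varepsilon$, logarithms are natural, and $\preceq$ is the positive semidefinite order.

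### 2.2. The weak approximation constant

Let $0=\lambda_0(K)<\lambda_1(K)\le\cdots$ be the eigenvalues of $a_K$ relative to $\|\cdot\|_K^2$, with orthonormal eigenvectors $\phi_j$. This is the local spectral problem of [1]. For a space $W$ of functions on $K$ that contains the constants, set

$$
\omega_K(W)=\max_{a_K(v)=1}\ \min_{w\in W}\|v-w\|_K^2 .
$$

By the min-max principle,

$$
\omega_K(W)\ge1/\lambda_k(K)\quad\text{if }\dim W=k, \tag{2.2}
$$

with equality for the span of $\phi_0,\dots,\phi_{k-1}$.

The parts of a partition $\mathcal P$ of the cells of $K$ are called aggregates. We write $\omega_K(\mathcal P)$ for the constant of the span of their indicator functions. An aggregate is *connected* if it is connected through faces.

## 3. Aggregation based multigrid preconditioner

Let $\mathcal T_{\rm c}$ and $\mathcal T_{\rm cc}$ be nested partitions of $\Omega$ into boxes, called coarse and coarse-coarse elements. Consider spaces $W_{\rm cc}\subset W_{\rm c}\subset W_h$ containing the constants, with restriction matrices $\mathsf R_{\rm c},\mathsf R_{\rm cc}$. The Galerkin matrices are $\mathsf A_{\rm c}=\mathsf R_{\rm c}\mathsf A\mathsf R_{\rm c}^\top$ and $\mathsf A_{\rm cc}=\mathsf R_{\rm cc}\mathsf A_{\rm c}\mathsf R_{\rm cc}^\top$. With symmetric positive definite smoothers $\mathsf M$ and $\mathsf M_{\rm c}$, the three-grid preconditioner of [1] is

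$$
\begin{aligned}
\mathsf P^{-1}&=2\mathsf M^{-1}-\mathsf M^{-1}\mathsf A\mathsf M^{-1}+(\mathsf I-\mathsf M^{-1}\mathsf A)\mathsf R_{\rm c}^\top\mathsf B_{\rm c}^{-1}\mathsf R_{\rm c}(\mathsf I-\mathsf A\mathsf M^{-1}),\\
\mathsf B_{\rm c}^{-1}&=2\mathsf M_{\rm c}^{-1}-\mathsf M_{\rm c}^{-1}\mathsf A_{\rm c}\mathsf M_{\rm c}^{-1}+(\mathsf I-\mathsf M_{\rm c}^{-1}\mathsf A_{\rm c})\mathsf R_{\rm cc}^\top\mathsf A_{\rm cc}^{\dagger}\mathsf R_{\rm cc}(\mathsf I-\mathsf A_{\rm c}\mathsf M_{\rm c}^{-1}).
\end{aligned}\tag{3.1}
$$

In [1], $W_{\rm c}$ is spanned by $L_{\rm c}$ eigenvectors per coarse element. The space $W_{\rm cc}$ is spanned by $L_{\rm cc}$ eigenvectors per coarse-coarse element, computed within $W_{\rm c}$. We keep (3.1) and span both spaces by indicator functions instead.

We assume that

$$
\mathsf A\preceq\mathsf M\preceq8\mathsf S,\qquad \mathsf A_{\rm c}\preceq\mathsf M_{\rm c}\preceq8\,\mathsf R_{\rm c}\mathsf S\mathsf R_{\rm c}^\top. \tag{3.2}
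$$

By (2.1) and $(u-v)^2\le2u^2+2v^2$, this holds for point or block Jacobi smoothers with damping factor $1/2$ and at least two blocks.

All spectra are taken modulo constants. The error operator $\mathsf I-\mathsf P^{-1}\mathsf A$ is nonnegative in the energy inner product, so $\lambda_{\max}(\mathsf P^{-1}\mathsf A)\le1$.

Replacing $\mathsf B_{\rm c}^{-1}$ by $\mathsf A_{\rm c}^\dagger$ gives the two-grid preconditioner $\mathsf P_W$ with coarse space $W=W_{\rm c}$. Again $\lambda_{\max}(\mathsf P_W^{-1}\mathsf A)\le1$, with equality if $\dim W\ge2$. For $W\ne W_h$, the two-grid identity [5] reads

$$
\frac1{\lambda_{\min}(\mathsf P_W^{-1}\mathsf A)}=\max_{a_\Omega(v)=1}\min_{w\in W}\|v-w\|^2_{\widetilde{\mathsf M}},\qquad \widetilde{\mathsf M}=\mathsf M(2\mathsf M-\mathsf A)^{-1}\mathsf M . \tag{3.3}
$$

Since $0\preceq\mathsf A\preceq\mathsf M$, we have $\mathsf M/2\preceq\widetilde{\mathsf M}\preceq\mathsf M$.

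## 4. Analysis

Fix a box $K$ with $n$ cells and drop the subscript $K$. A single aggregate has $\omega=1/\lambda_1$, which settles $k=1$, so let $2\le k<n$. We seek aggregates that are connected in a graph $\Gamma$ on the cells, and we treat three cases together.

| Case | Dimension | Edges of $\Gamma$ | Loss $\gamma$ |
|---|---|---|---|
| (a) | $2$ | faces | $1$ |
| (b) | $3$ | faces | $\log^2(2n)$ |
| (c) | $3$ | all pairs of cells | $\log(2k)$ |

We put $c_e=0$ on edges that are not faces. Sections 4.1–4.6 use only that the face weights $c_e$ and the masses $s_x$ are positive.

Let $E=\operatorname{span}\{\phi_0,\dots,\phi_{k-1}\}$. It suffices to approximate the functions in $E$. Indeed, splitting $v$ along $E\oplus E^\perp$ and applying the Cauchy–Schwarz inequality shows that

$$
\min_{w\in W}\|v-w\|^2\le\omega' a(v)\ \text{ for all }v\in E\quad\Longrightarrow\quad\omega(W)\le\omega'+1/\lambda_k. \tag{4.1}
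$$

### 4.1. Centers for a single map

Let $G$ be an injective map from $K$ into a Euclidean space. Give each edge $e$ of $\Gamma$ the length $|[G]_e|$, and let $\varrho=\varrho_G$ be the shortest-path metric. We look for a set $T$ of $O(k)$ cells for which $\sum_xs_x\varrho(x,T)^2$ is small. If $n\le8k$ we take $T=K$, so let $n>8k$.

We use radii of the kind introduced for facility location in [12, 13]. Write $B$ and $\bar B$ for open and closed balls. For $z>0$ define

$$
R(x)=\max\{\tau>0:\tau^2s(B(x,\tau))\le z\},\qquad \mathcal V=\sum_xs_xR(x)^2 .
$$

Then

$$
R(x)^2s(B(x,R(x)))\le z\le R(x)^2s(\bar B(x,R(x))). \tag{4.2}
$$

The inclusion $B(y,R(x)-\varrho(x,y))\subset B(x,R(x))$ shows that $R$ is 1-Lipschitz. Multiplying $z$ by $\sigma^2\ge1$ multiplies $R(x)$ by a factor in $[1,\sigma]$, so $\mathcal V/z$ is continuous in $z$. This ratio equals $n$ for small $z$ and $1$ for large $z$. We choose $z$ so that $\mathcal V=8kz$.

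Visit the cells in order of increasing $R$. Put $x$ into $T$ unless $T$ already contains a cell within distance $2R(x)$. Then

$$
\sum_xs_x\varrho(x,T)^2\le4\mathcal V,
$$

and the balls $\bar B(y,R(y))$, $y\in T$, are disjoint. Every $x$ in such a ball has $R(x)\ge R(y)/2$. Otherwise a center within $2R(x)$ of $x$ would have excluded $y$. By (4.2), each ball contributes at least $z/4$ to $\mathcal V$, so $|T|\le32k$.

It remains to bound $\mathcal V$. For each $\tau>0$ we need unit vectors $\Psi_\tau(x)$ such that

$$
|\Psi_\tau(x)-\Psi_\tau(y)|\le\frac{\Lambda\varrho(x,y)}\tau,\qquad |\Psi_\tau(x)\cdot\Psi_\tau(y)|\le\frac1{8k}\ \text{ if }\varrho(x,y)\ge\tau, \tag{4.3}
$$

with $\Lambda^2\le C\gamma$. In case (c), $\varrho$ is Euclidean. We take vectors with the Gaussian Gram matrix $(8k)^{-\varrho(x,y)^2/\tau^2}$, which gives $\Lambda^2=2\log(8k)$.

In cases (a) and (b) we use padded partitions. For every $\Delta>0$ there is a random partition into sets of diameter at most $\Delta$ such that each ball $\bar B(x,\Delta/\alpha)$ lies in one part with probability at least $1/2$. Here $\alpha\le C$ for shortest-path metrics of planar graphs ([14], see [9, Theorem 2.5]), and $\alpha\le C\log(2n)$ for every $n$-point metric [15].

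Take $\Delta=\tau/2$. Associate with $x$ a vector having one coordinate for each partition $\mathcal P$ and each part $P\in\mathcal P$, namely

$$
\Pr(\mathcal P)^{1/2}\min\{\varrho(x,K\setminus P),\Delta/\alpha\}.
$$

This map is $\sqrt2$-Lipschitz, and its values have length at least $\Delta/(\sqrt2\alpha)$. Cells at distance at least $\tau$ receive orthogonal vectors. Normalization gives (4.3) with $\Lambda=4\alpha$.

We now combine the scales. For $j\in\mathbb Z$, let $\zeta_j$ be the hat function supported on $[2^j,2^{j+2}]$ with peak $\zeta_j(2^{j+1})=2^{j+1}$. These functions are 2-Lipschitz, at most two are nonzero at any point, and $\sum_j\zeta_j(R)=R$. Therefore $\Xi(x)=\bigoplus_j\zeta_j(R(x))\Psi_{2^j}(x)$ satisfies

$$
\tfrac12R(x)^2\le|\Xi(x)|^2\le R(x)^2,\qquad|\Xi(x)-\Xi(y)|\le4(1+\Lambda)\varrho(x,y).
$$

If $\varrho(x,y)\ge\min\{R(x),R(y)\}$, then (4.3) gives $|\Xi(x)\cdot\Xi(y)|\le R(x)R(y)/(8k)$. For the remaining pairs and any function $u$, we use

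$$
2|u_xu_y\,\Xi(x)\cdot\Xi(y)|\le R(x)^2u_x^2+R(y)^2u_y^2
$$

together with (4.2). Summing over all pairs yields

$$
\Big|\sum_xs_xu_x\Xi(x)\Big|^2\le\Big(z+\frac{\mathcal V}{8k}\Big)\|u\|^2=\frac{\mathcal V}{4k}\|u\|^2 .
$$

Taking $u=\phi_0,\dots,\phi_{k-1}$ shows that the componentwise projection of $\Xi$ onto $E$ has squared norm at most $\mathcal V/4$. Since $\|\Xi\|^2\ge\mathcal V/2$,

$$
\lambda_k\mathcal V/4\le a(\Xi)\le16(1+\Lambda)^2a(G).
$$

With $t=256(1+\Lambda)^2/\lambda_k$, we have proved the following lemma.

**Lemma 4.1.** *There is a number $t$, with $1/\lambda_k\le t\le C\gamma/\lambda_k$, such that every injective map $G$ admits a set $T$ of at most $32k$ cells with*

$$\sum_xs_x\varrho_G(x,T)^2\le t\,a(G).$$

### 4.2. One set of sinks for all functions

The centers in Lemma 4.1 depend on $G$, and we now remove this dependence. For weights $b_e\ge0$ on the edges of $\Gamma$, let $a_b(v)=\sum_eb_e[v]_e^2$. We call a pair $(T,b)$ *grounded*, with *sinks* $T$, if

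$$
\|v\|^2\le a_b(v)\quad\text{whenever }v|_T=0 .
$$

We want a grounded pair with $O(k)$ sinks for which $a_b$ is small on $E$. Define

$$
f=(\phi_j)_{0\le j<k},\qquad F=\big(\phi_j/\sqrt{t\lambda_j}\big)_{1\le j<k},\qquad Y(b)=\sum_eb_e[F]_e[F]_e^\top .
$$

Then $Y(tc)=I$, and $Y(b)\preceq\beta I$ means that $a_b\le\beta t\,a$ on $E$.

We use the barrier method of [16, 17] in the regularized form of [18]. For a symmetric matrix $Y$ of order at most $k$, set

$$
\Phi(Y)=\min_{u>\lambda_{\max}(Y)}\Big\{u+\frac1k\operatorname{tr}(uI-Y)^{-1}\Big\}.
$$

Then $\lambda_{\max}(Y)\le\Phi(Y)\le\lambda_{\max}(Y)+2$. At the minimizer, $N=(uI-Y)^{-1}$ satisfies $\operatorname{tr}N^2=k$, and hence $\operatorname{tr}N\le k$. We attach to $Y$ the functionals

$$
g(Z)=\operatorname{tr}(N^2Z)/k,\qquad p(Z)=\operatorname{tr}(NZ).
$$

They satisfy

$$
g(I)=1,\qquad p(I)\le k,\qquad g(Y)=u-\tfrac1k\operatorname{tr}N\ge\Phi(Y)-2. \tag{4.4}
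$$

For $Z\succeq0$, the matrix $H=N^{1/2}ZN^{1/2}$ has its spectrum in $[0,p(Z)]$. Thus $(I\pm H)^{-1}\preceq I\mp H/(1\pm p(Z))$, where the lower signs require $p(Z)<1$. Keeping $u$ fixed, we obtain

$$
\Phi(Y-Z)\le\Phi(Y)-\frac{g(Z)}{1+p(Z)},\qquad \Phi(Y+Z)\le\Phi(Y)+\frac{g(Z)}{1-p(Z)}\ \text{ if }p(Z)<1. \tag{4.5}
$$

We construct $T$, $b$ and a function $\chi:K\to[0,1]$ step by step, starting from $T=\emptyset$, $b=0$, $\chi=0$. We maintain

$$
\sum_xs_x\chi_xv_x^2\le a_b(v)\quad\text{whenever }v|_T=0. \tag{4.6}
$$

Put $X=6\sum_xs_x\chi_xf(x)f(x)^\top$, and stop as soon as $\Phi(-X)\le-1$.

Suppose that we have not stopped. Let $N,g,p$ belong to $Y(b)$, and let $g',p'$ belong to $-X$. The map $G_0=(N^2+N)^{1/2}F$ has $t\,a(G_0)=\operatorname{tr}(N^2+N)\le2k$. Appending one small coordinate gives an injective map $G$ with $t\,a(G)\le3k$.

Apply Lemma 4.1 to $G$. Assign each cell $x$ to a nearest center $y$ and choose a shortest path $\pi_x$ from $x$ to $y$. Let $P_y$ be the set of cells assigned to $y$, and define

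$$
b^y_e=\sum_{x\in P_y:\ e\in\pi_x}\frac{s_x\varrho_G(x,y)}{|[G]_e|}.
$$

The Cauchy–Schwarz inequality along each path, as in [19], gives for every $v$

$$
\sum_{x\in P_y}s_x(v_x-v_y)^2\le a_{b^y}(v). \tag{4.7}
$$

Moreover, $a_{b^y}(G)=\sum_{x\in P_y}s_x\varrho_G(x,y)^2$, and these numbers sum to at most $3k$. Set

$$
Y_y=Y(b^y),\qquad X_y=6\sum_{x\in P_y}s_x(1-\chi_x)f(x)f(x)^\top,
$$

$$
\sigma_y=1+k\,g(Y_y)+p(Y_y)+p'(X_y).
$$

We have $k\,g(Y_y)+p(Y_y)=a_{b^y}(G_0)\le a_{b^y}(G)$ and $\sum_yX_y=6I-X$. Hence (4.4) gives

$$
\sum_y\sigma_y\le32k+3k+6k\le42k,\qquad\sum_yg'(X_y)=6+g'(-X)>3 .
$$

Some center $y$ therefore has $g'(X_y)\ge\sigma_y/(14k)$. With $\delta=1/(2\sigma_y)$, we update

$$
T\leftarrow T\cup\{y\},\qquad b\leftarrow b+\delta b^y,\qquad\chi\leftarrow\chi+\delta(1-\chi)\mathbf 1_{P_y}.
$$

By (4.7), this preserves (4.6). By (4.5), it raises $\Phi(Y(b))$ by at most $1/k$ and lowers $\Phi(-X)$ by at least $1/(42k)$. Both potentials start at no more than $2$. The process thus stops within $126k$ steps, with $Y(b)\preceq128I$ and $X\succeq I$.

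Let $v|_T=0$, and write $v=v'+v''$ with $v'\in E$ and $v''\perp E$. From $X\succeq I$ and (4.6),

$$
\|v'\|^2\le6\sum_xs_x\chi_x(v'_x)^2\le12a_b(v)+12\|v''\|^2 .
$$

Also $\|v''\|^2\le t\,a(v)$. Replacing $b$ by $12b+13tc$ gives the next lemma.

**Lemma 4.2.** *There is a grounded pair $(T,b)$ with $|T|\le126k$, $b\ge tc$ and $Y(b)\preceq CI$.*

### 4.3. Drainage

We next turn a grounded pair $(T,b)$ into a flow. Split $K\setminus T$ into the components formed by edges with $b_e>0$. On each component, the lowest Dirichlet eigenvalue $\mu$ of $a_b$ is at least $1$. It has a positive eigenvector by the Perron–Frobenius theorem. Let $\psi$ equal these eigenvectors outside $T$ and zero on $T$.

Orient each edge of $\Gamma$ with $[\psi]_e\ne0$ toward the smaller value of $\psi$. A *drainage* is a nonnegative flow $J$ on these arcs with net outflow $s_x\psi_x$ at every $x\notin T$. We associate with it the weights $b(J)_e=J_e/|[\psi]_e|$, extended by zero. The eigenvalue equations show that $J_e=b_e|[\psi]_e|/\mu$ is a drainage, where $\mu$ belongs to the component in which $e$ starts. It satisfies $b(J)\le b$.

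Any drainage defines a random walk, which leaves a cell along an arc with probability proportional to the flow. Since $\psi$ strictly decreases, the walk ends in $T$. Induction in order of decreasing $\psi$ gives

$$
\sum_xs_x\psi_x\Pr(\text{the walk from }x\text{ uses }e)=J_e .
$$

For every cell $y$ on the walk from $x$, the Cauchy–Schwarz inequality gives

$$
(v_x-v_y)^2\le\psi_x\sum_{e\text{ on the walk}}\frac{[v]_e^2}{|[\psi]_e|}.
$$

Multiplying by $s_x$, taking expectations and summing proves the following.

**Lemma 4.3.** *A grounded pair $(T,b)$ has a drainage $J$ with $b(J)\le b$. For any drainage $J$, any choice of a cell $\xi(x)$ on the walk from $x$, and any $v$,*

$$
\sum_xs_x\,\mathbb E\,(v_x-v_{\xi(x)})^2\le a_{b(J)}(v). \tag{4.8}
$$

### 4.4. Reducing the number of sinks

Let $(T,b)$ be given by Lemma 4.2, and let $r\ge0$ be an integer. We want to keep at most $k+r$ sinks, so assume $|T|>k+r$.

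For $y\in T$, put $m_y=\sum_xs_x\Pr(\text{the walk from }x\text{ ends at }y)$, and write $\hat v=(\sqrt{m_y}\,v_y)_{y\in T}$. By (4.8) and the triangle inequality,

$$
\big|\,\|v\|-|\hat v|\,\big|\le a_b(v)^{1/2}. \tag{4.9}
$$

Let $E_b$ be spanned by the first $k$ eigenvectors of $a_b$ on $K$. Since $b\ge tc$, the next eigenvalue is at least $1$. The component $v''$ of $v$ orthogonal to $E_b$ thus satisfies $\|v''\|^2\le a_b(v'')\le a_b(v)$.

Choose an orthogonal projection $\Pi$ in $\mathbb R^T$, of rank $\ell=|T|-k$, that annihilates $\hat u$ for all $u\in E_b$. Applying (4.9) to $v''$ gives

$$
|\Pi\hat v|^2\le4a_b(v)\quad\text{for all }v. \tag{4.10}
$$

We use the restricted invertibility theorem [20] in the following form. If $\Pi$ is an orthogonal projection of rank $\ell$ in $\mathbb R^T$ and $0<\delta<1$, there is a set $\Sigma\subset T$, with $\lfloor\delta^2\ell\rfloor\le|\Sigma|\le\ell$, such that

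$$
|\Pi u|^2\ge(1-\delta)^2\frac{\ell}{|T|}|u|^2\quad\text{for all $u$ supported in }\Sigma .
$$

For $r\ge1$ we take $\delta^2=1-r/\ell$. Then $|\Sigma|\ge\ell-r$, and the factor on the right is at least $r^2/(4|T|^2)$.

For $r=0$, write $\Pi=V^\top V$ with $VV^\top=I_\ell$, and choose the $\ell$ columns $V_\Sigma$ of largest absolute determinant. By Cramer's rule, the entries of $V_\Sigma^{-1}V$ have modulus at most $1$. Hence $\|V_\Sigma^{-1}\|_2=\|V_\Sigma^{-1}V\|_2\le|T|$.

In both cases $|u|\le4|T|\,|\Pi u|/(r+1)$ for $u$ supported in $\Sigma$. If $v$ vanishes on $T'=T\setminus\Sigma$, then (4.9) and (4.10) give

$$
\|v\|\le\Big(1+\frac{8|T|}{r+1}\Big)a_b(v)^{1/2}.
$$

We write

$$
\theta_r=1+\frac{k}{r+1}
$$

and rescale $b$ to obtain the following lemma.

**Lemma 4.4.** *For every integer $r\ge0$ there is a grounded pair $(T',b')$ with $|T'|\le k+r$ and $Y(b')\preceq C\theta_r^2I$.*

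### 4.5. Reducing the number of bifurcations

A drainage gives a partition only if it rarely bifurcates. Flows without bifurcations are studied under scalar congestion constraints in [23]. We need a matrix constraint, but we can tolerate a few bifurcations. The argument adapts the partial coloring approach to sparsification [21, 22].

Consider any finite acyclic directed graph with a set of sinks and a positive supply at every other node. Each arc carries a matrix $D_e\succeq0$, all of the same order, at most $k$. Suppose that a flow $J$ of these supplies has $\sum_eJ_eD_e\preceq I$. A *fork* is a node with at least two outgoing arcs of positive flow. We want at most $r$ forks.

If $r<16$, choose at each node one arc that starts a shortest path to the sinks for the lengths $\operatorname{tr}D_e$. The resulting flow has no forks. It minimizes the trace of the matrix sum, so that sum has norm at most $k\le16\theta_r$.

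Let $r\ge16$. Multiply all $D_e$ by $\beta=\min\{1,2^{-23}r/k\}^2$, and put $Y=\sum_eJ_eD_e$. Initially $\Phi(Y)\le3$. We modify $J$ in phases while maintaining

$$
\Phi(Y)\le4,\qquad\operatorname{tr}Y\le\beta k .
$$

Let $\nu$ be the number of arcs of positive flow minus the number of non-sink nodes. There are at most $\nu$ forks, so we stop when $\nu\le r$.

Otherwise, let $\mathcal A$ be the set of positive arcs that leave forks, and put $m=|\mathcal A|$. Then $m\ge\nu>16$, and there are at most $m/2$ forks. For $e\in\mathcal A$, let $\pi_e$ be the path that starts with $e$ and follows the flow to the first fork or sink. We have

$$
J=J^0+\sum_{e\in\mathcal A}J_e\mathbf 1_{\pi_e},
$$

where $J^0\ge0$ carries the supplies of the non-forks to the first fork or sink.

Multiply the path flows by factors $y_e\ge0$. The result is a flow of the same supplies provided that one linear equation holds at each fork. Its matrix is

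$$
Y[y]=Y+\sum_{e\in\mathcal A}(y_e-1)Z_e,\qquad Z_e=J_e\sum_{e'\in\pi_e}D_{e'},\qquad\sum_eZ_e\preceq Y .
$$

We also impose $\sum_ey_e=m$, $\operatorname{tr}Y[y]=\operatorname{tr}Y$ and $y\in[0,16]^m$. On this compact set, which contains $\mathbf 1$, let $y$ minimize

$$
\Phi(Y[y])-\eta|y|^2,\qquad\eta=2^{15}k\sqrt\beta/m^2 .
$$

Since $|y|^2\le16m$, comparison with $\mathbf 1$ gives

$$
\Phi(Y[y])\le\Phi(Y)+2^{19}k\sqrt\beta/\nu. \tag{4.11}
$$

We claim that at least $m/16$ coordinates of $y$ vanish. Let $u,N,g,p$ belong to $Y[y]$. Since $Y\preceq4I$,

$$
\sum_eg(Z_e)\le4,\qquad\sum_ep(Z_e)\le(\operatorname{tr}N^2\,\operatorname{tr}Y^2)^{1/2}\le2k\sqrt\beta .
$$

At most $m/16$ coordinates equal $16$. If the claim fails, at least $3m/4$ coordinates therefore satisfy

$$
0<y_e<16,\qquad g(Z_e)\le64/m,\qquad p(Z_e)\le32k\sqrt\beta/m .
$$

The directions $h$ supported on these coordinates that preserve all the linear equations form a space of dimension at least $m/4-2\ge m/8$.

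With $u$ fixed, the second derivative of $\frac1k\operatorname{tr}(uI-Y[y])^{-1}$ in direction $h$ is

$$
\tfrac2k\operatorname{tr}(N^2HNH),\qquad H=\sum_eh_eZ_e .
$$

This quadratic form in $h$ is positive semidefinite. Because $ZNZ\preceq p(Z)Z$ for $Z\succeq0$, its diagonal entries on the selected coordinates are at most $2g(Z_e)p(Z_e)\le\eta/8$. Its trace there is at most $m\eta/8$, so some admissible unit direction gives a value at most $\eta$.

In that direction, the objective with $u$ fixed has second derivative at most $\eta-2\eta<0$. This function dominates the true objective and agrees with it at $y$, which contradicts minimality. The claim follows.

Each vanishing coordinate removes an arc from the support, and no arc is added. A phase thus multiplies $\nu$ by at most $15/16$. The increments in (4.11) sum to at most $2^{23}k\sqrt\beta/r\le1$, so $\Phi(Y)\le4$ is maintained. Undoing the scaling proves the following lemma.

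**Lemma 4.5.** *In the above setting, for every integer $r\ge0$ there is a flow $J'$ of the same supplies, with at most $r$ forks, such that $\sum_eJ'_eD_e\preceq C\theta_r^2I$.*

### 4.6. The local estimate

Given $r\ge0$, put $r'=\lfloor r/2\rfloor$, so that $\theta_{r'}\le2\theta_r$. Lemmas 4.4 and 4.3 give a drainage $J$ with at most $k+r'$ sinks and $Y(b(J))\preceq C\theta_r^2I$.

Apply Lemma 4.5, after scaling, to the matrices $D_e=[F]_e[F]_e^\top/|[\psi]_e|$. We obtain a drainage $J'$ with at most $r'$ forks and $Y(b(J'))\preceq C\theta_r^4I$.

Let $\xi(x)$ be the first sink or fork on the walk from $x$, possibly $x$ itself. The walk is deterministic up to that cell. The fibers of $\xi$ form a partition into at most $k+r$ sets, each connected in $\Gamma$. The function $v\circ\xi$ is constant on these sets, and (4.8) gives

$$
\|v-v\circ\xi\|^2\le a_{b(J')}(v)\le C\theta_r^4\,t\,a(v)\qquad\text{for all }v\in E .
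$$

Together with (4.1), this yields the main theorem.

**Theorem 4.6.** *Let $K$ be a box of $n$ cells with arbitrary positive face weights and masses. Let $1\le k<n$ and $r\ge0$ be integers. In each of the following cases, there is a partition $\mathcal P$ of $K$ into at most $k+r$ aggregates such that*

$$
\omega_K(\mathcal P)\le C\Big(1+\frac k{r+1}\Big)^4\frac{\gamma}{\lambda_k(K)}.
$$

- *(a) $d=2$, the aggregates are connected, and $\gamma=1$.*
- *(b) $d=3$, the aggregates are connected, and $\gamma=\log^2(2n)$.*
- *(c) $d=3$, the aggregates need not be connected, and $\gamma=\log(2k)$.*

*In particular, for $0<\varepsilon\le1$, at most $(1+\varepsilon)k$ aggregates achieve $\omega_K(\mathcal P)\le C\varepsilon^{-4}\gamma/\lambda_k(K)$.*

### 4.7. The three-grid estimate

Let $L_{\rm c}$ and $L_{\rm cc}$ be positive integers, smaller than the number of cells in each coarse and each coarse-coarse element, respectively. Put

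$$
\mu_{\rm c}=\min_{K\in\mathcal T_{\rm c}}\lambda_{L_{\rm c}}(K),\qquad\mu_{\rm cc}=\min_{K\in\mathcal T_{\rm cc}}\lambda_{L_{\rm cc}}(K).
$$

Both minima refer to fine-grid eigenvalues. Apply one case of Theorem 4.6 on every coarse element, and let $\gamma_{\rm c}$ be the largest resulting $\gamma$. This defines $W_{\rm c}$. Put $\gamma_{\rm cc}=1$ for $d=2$ and $\gamma_{\rm cc}=\log(2L_{\rm cc})$ for $d=3$.

The next partition must be nested with the first. Fix $K\in\mathcal T_{\rm cc}$, and set $k=L_{\rm cc}$ and $r=\lfloor\varepsilon k/2\rfloor$. If $k=1$, we use one aggregate. Otherwise consider two partitions of $K$:

- $\mathcal P_0$ consists of the coarse aggregates in $K$. Summing the local estimates gives $\omega_0:=\omega_K(\mathcal P_0)\le C_\varepsilon\gamma_{\rm c}/\mu_{\rm c}$.
- $\mathcal P_1$ is given by Theorem 4.6. It has at most $k+r$ parts, and $\omega_1:=\omega_K(\mathcal P_1)\le C_\varepsilon\gamma_{\rm cc}/\mu_{\rm cc}$.

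Regard each $P\in\mathcal P_0$ as a node with supply $s(P)$, which sends $s(P\cap P')$ to the sink $P'\in\mathcal P_1$. Writing $\bar v_P$ for weighted means, the triangle inequality gives

$$
\sum_{P,P'}s(P\cap P')(\bar v_P-\bar v_{P'})^2\le2(\omega_0+\omega_1)a_K(v).
$$

Apply Lemma 4.5, after scaling, to the matrices $(\bar F_P-\bar F_{P'})(\bar F_P-\bar F_{P'})^\top$. All but $r$ of the sets $P$ then send their entire supply to one sink. Merge those with the same sink, and keep the exceptions separate. This gives a partition $\mathcal P$ into at most $k+2r\le(1+\varepsilon)k$ unions of coarse aggregates.

For $v\in E$, take the value $\bar v_{P'}$ on the union assigned to $P'$, and $\bar v_P$ on an exceptional set $P$. The squared error is at most $C_\varepsilon(\omega_0+\omega_1)a_K(v)$. By (4.1) and summation over $\mathcal T_{\rm cc}$, the resulting space satisfies

$$
\omega:=\omega_\Omega(W_{\rm cc})\le C_\varepsilon\Big(\frac{\gamma_{\rm c}}{\mu_{\rm c}}+\frac{\gamma_{\rm cc}}{\mu_{\rm cc}}\Big).
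$$

It remains to pass from $\omega$ to the condition number. Write $a=a_\Omega$, and let $m,m_{\rm c}$ be the forms of the smoothers. Apply (3.1) to $\mathsf Av$. Let $u_0\in W_h$ and $u_1\in W_{\rm c}$ be the presmoothing corrections, and let $u_2\in W_{\rm cc}$ be the exact correction. By (3.1) and (3.2),

$$
a(v,\mathsf P^{-1}\mathsf Av)=2m(u_0)-a(u_0)+2m_{\rm c}(u_1)-a(u_1)+a(u_2)\ge m(u_0)+m_{\rm c}(u_1)+a(u_2).
$$

Let $v_1,v_2$ be the $\mathsf S$-orthogonal projections of $v$ onto $W_{\rm c},W_{\rm cc}$. The equations for the three corrections give

$$
a(v)=m(u_0,v-v_1)+m_{\rm c}(u_1,v_1-v_2)+a(u_0,v_1)+a(u_1+u_2,v_2).
$$

By (3.2) and (2.1),

$$
m(v-v_1)+m_{\rm c}(v_1-v_2)\le8\omega\,a(v),\qquad a(v_i)\le(2+8\omega)a(v).
$$

The Cauchy–Schwarz inequality now yields $a(v)\le C(1+\omega)\,a(v,\mathsf P^{-1}\mathsf Av)$. Since $\mu_{\rm c}\le4$, we arrive at the following theorem.

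**Theorem 4.7.** *For every orthotropic permeability and $0<\varepsilon\le1$, there are nested piecewise constant spaces with at most $(1+\varepsilon)L_{\rm c}$ aggregates per coarse element and $(1+\varepsilon)L_{\rm cc}$ per coarse-coarse element such that, for smoothers satisfying (3.2),*

$$
\operatorname{cond}(\mathsf P^{-1}\mathsf A)\le C_\varepsilon\Big(\frac{\gamma_{\rm c}}{\mu_{\rm c}}+\frac{\gamma_{\rm cc}}{\mu_{\rm cc}}\Big).
$$

*The coarse aggregates are connected in cases (a) and (b). The coarse-coarse aggregates are unions of coarse aggregates and need not be connected.*

The estimate in [1] is proportional to $1/(C_\lambda C_{{\rm c},\lambda})$. There $C_\lambda=\mu_{\rm c}$, and $C_{{\rm c},\lambda}$ is the smallest eigenvalue omitted from the second spectral problems. Both are at most $4$.

To compare the two estimates, project $v$ onto the spectral coarse space on a coarse-coarse element $K$. The squared error is at most $a_K(v)/C_\lambda$, and by (2.1) the projection has energy at most $16a_K(v)/C_\lambda$. The spectral coarse-coarse space therefore has $\omega_K\le20/(C_\lambda C_{{\rm c},\lambda})$. By (2.2),

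$$
\frac1{\mu_{\rm c}}+\frac1{\mu_{\rm cc}}\le\frac{24}{C_\lambda C_{{\rm c},\lambda}} .
$$

Thus the aggregates retain the dependence on the spectral gaps proved in [1], up to the factors $C_\varepsilon$, $\gamma_{\rm c}$ and $\gamma_{\rm cc}$.

## 5. Examples

We give two isotropic media on unit cells that limit possible improvements of Theorem 4.6. The symbols $O(\cdot)$ and $o(\cdot)$ refer to a parameter $\eta\to0$ with the geometry fixed. We use repeatedly that a harmonic average lies between the smaller value and twice that value.

### 5.1. A logarithm is necessary in three dimensions

Fix $k\ge2$ and $q\ge1$, and set $N=\lceil4q\log k\rceil$ and $m=2^N>k$. Enumerate the vertices of the cube $\{-1,1\}^N$ as $\xi(1),\dots,\xi(m)$. Its graph Laplacian has the eigenvalues $2j$ with multiplicities $\binom Nj$.

Let $\mu=2j$ be the eigenvalue of index $k$, counted from zero. Since $N\le6q\log k$,

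$$
k<\sum_{i\le j}\binom Ni\le(12q)^j\Big(1+\frac1{12q}\Big)^N\le(12q)^j\sqrt k .
$$

Hence $\mu\ge\log k/\log(12q)$.

In $K=\{1,\dots,2m\}^3$, let the channel $B_i$ consist of the row $(\cdot,2i,1)$, the cell $(2i,2i,2)$ and the row $(2i,\cdot,3)$. Each channel is connected and has $4m+1$ cells, and different channels share no face. For each cube edge $\{i,i'\}$ with $i<i'$, the *link* $(2i',2i,2)$ joins $B_i$ to $B_{i'}$. Set $\kappa=1$ on channels, $\kappa=\eta$ on links and $\kappa=\eta^2$ elsewhere.

We first bound $\lambda_k$ from below. Let $u_i$ be the mean of $v$ on $B_i$. Impose the $k$ conditions that $u$ be orthogonal to the first $k$ eigenvectors of the cube, and normalize $a_K(v)=1$. Then $v=u_i+O(1)$ on $B_i$. The two channel faces of a link have series conductance at least $\eta/2$, so

$$
\mu|u|^2\le\sum_{\{i,i'\}}(u_i-u_{i'})^2\le\frac{2+o(1)}\eta .
$$

It follows that $v=O(\eta^{-1/2})$ on channels and links, and $v=O(\eta^{-1})$ elsewhere. Hence $\|v\|_K^2=3(4m+1)|u|^2+O(1)$. For small $\eta$, the min-max principle gives

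$$
\lambda_k(K)\ge\frac{\eta\mu}{30m}. \tag{5.1}
$$

Now take any partition with at most $k^q$ aggregates. Let $\Sigma$ be the set of $2m^2$ channel cells in the bottom layer. A uniformly random cell of $\Sigma$ determines a uniform vertex $\xi$ of the cube and an aggregate $P$.

We use the standard level-one argument (cf. [24]). If $P$ has probability $\pi_P>0$ and $y_P=\mathbb E[\xi\mid P]$, Jensen's inequality gives

$$
e^{|y_P|^2}\le\mathbb E[e^{y_P\cdot\xi}\mid P]\le e^{|y_P|^2/2}/\pi_P .
$$

Thus

$$
\sum_P\pi_P|y_P|^2\le2\sum_P\pi_P\log(1/\pi_P)\le2q\log k\le N/2 .
$$

Some coordinate $\xi_l$ therefore has mean conditional variance at least $1/2$.

Let $v=\xi_l(i)$ on $B_i$. On each link, let $v$ be the average of the two channel values, and set $v=0$ elsewhere. For small $\eta$ and every $w$ that is constant on aggregates,

$$
a_K(v)\le2m\eta+O(\eta^2)\le3m\eta,\qquad\sum_{x\in\Sigma}(v_x-w_x)^2\ge m^2. \tag{5.2}
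$$

Since $s_x=3$ on $\Sigma$, (5.1) gives $\omega_K(\mathcal P)\ge m/\eta\ge\mu/(30\lambda_k)$.

The same loss appears in the condition number. Reflect $K$ across its bottom face to obtain a domain with two coarse elements. Let $\mathsf M$ be twice the block diagonal of $\mathsf A$. The interface faces next to $\Sigma$ have weight $1$, so $\|u\|^2_{\widetilde{\mathsf M}}\ge\sum_{x\in\Sigma}u_x^2$.

Inserting the even extension of $v$ into (3.3) shows that the aggregates give a two-grid condition number of at least $m/(6\eta)\ge\mu/(180\lambda_k)$. With $k$ eigenvectors per element, (3.2) and (3.3) give at most $8/\lambda_k$. We summarize these findings.

**Theorem 5.1.** *For every $k\ge2$ and $q\ge1$ there is an isotropic, three-valued permeability on a cube $K\subset\mathbb R^3$ such that every partition into at most $k^q$ aggregates, connected or not, satisfies*

$$
\omega_K(\mathcal P)\ge\frac{\log k}{30\log(12q)}\cdot\frac1{\lambda_k(K)} .
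$$

*On the reflected domain, with block Jacobi smoothing damped by $1/2$, the two-grid condition number for any such partitions of the two elements is at least $\log k/(1440\log(12q))$ times that for $k$ eigenvectors per element.*

### 5.2. Extra aggregates are necessary

Let $0\le r<k$ and $\ell=\lfloor k/(r+1)\rfloor$. In a large box, place $r+1$ combs that do not touch one another. The spine of each comb is a row of cells with $\kappa=\eta$, except for one *head* with $\kappa=1$. At every second cell of the spine, attach a tooth consisting of a link with $\kappa=\eta^2$ followed by a *tip* with $\kappa=1$. Use $k$ teeth in total, with at least $\ell$ per comb. Set $\kappa=\eta^3$ elsewhere.

Suppose that $v$ vanishes at the $k$ tips and $a_K(v)=1$. On the spine with head value $u_i$, we have $v=u_i+O(\eta^{-1/2})$. Each tooth has series conductance at least $\eta^2/2$, so

$$
\ell\sum_iu_i^2\le(2+o(1))\eta^{-2}.
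$$

Thus $v=O(\eta^{-1})$ on the combs and $v=O(\eta^{-3/2})$ elsewhere. This gives $\|v\|_K^2=d\sum_iu_i^2+O(\eta^{-1})$, and hence $\lambda_k(K)\ge\ell\eta^2/7$ for small $\eta$.

There are $k+r+1$ heads and tips. Any partition into at most $k+r$ aggregates puts two of them together. If one of the two is a tip, let $v$ be its indicator function. If both are heads, let $v$ be the indicator function of the comb containing one of them. In either case $a_K(v)\le3\eta^2$ for small $\eta$, while the squared approximation error is at least $d/2\ge1$. Since $\ell\ge k/(2(r+1))$, we obtain the following theorem.

**Theorem 5.2.** *For $d\in\{2,3\}$ and $0\le r<k$, there is an isotropic permeability on a box $K$ such that every partition into at most $k+r$ aggregates satisfies*

$$
\omega_K(\mathcal P)\ge\frac{k}{42(r+1)}\cdot\frac1{\lambda_k(K)} .
$$

## 6. Application to the optimal coarse space

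The best coarse space of a given dimension is a global eigenspace, which [1] regards as out of practical reach. For point Jacobi smoothing, Theorem 4.6 compares aggregation directly with this optimum.

Take $K=\Omega$, replace the masses by $s_x=\mathsf A_{xx}$, and let $\mathsf M=2\operatorname{diag}(\mathsf A)$. The right-hand side of (3.3) then lies between $\omega_\Omega(W)$ and $2\omega_\Omega(W)$. By (2.2), every coarse space of dimension $k\ge2$ gives a condition number of at least $1/\lambda_k(\Omega)$. The partition of Theorem 4.6 gives at most $\max\{1,2\omega_\Omega(\mathcal P)\}$. This proves the following comparison.

**Corollary 6.1.** *Let $\Omega$ have $n$ cells, let $2\le k<n$ and $0<\varepsilon\le1$, and use point Jacobi smoothing damped by $1/2$. In each case of Theorem 4.6 there is a partition of $\Omega$ into at most $(1+\varepsilon)k$ aggregates whose piecewise constant space $W_{\mathcal P}$ satisfies*

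$$
\operatorname{cond}(\mathsf P_{W_{\mathcal P}}^{-1}\mathsf A)\le C\varepsilon^{-4}\gamma\ \min_{\substack{\dim W=k\\ \mathbf 1\in W}}\operatorname{cond}(\mathsf P_W^{-1}\mathsf A).
$$

In two dimensions, therefore, $2k$ connected aggregates come within an absolute constant of the best $k$-dimensional coarse space for this smoother. This holds for every mesh size, contrast and orthotropic anisotropy.

## 7. Conclusion

In this paper, we compared non-overlapping spectral coarse spaces with piecewise constant spaces of nearly the same dimension. Measured by the weak approximation constant, the worst-case advantage of $k$ eigenvectors over $2k$ aggregates is bounded in two dimensions and is of exact order $\log k$ in three. Connected aggregates attain the two-dimensional bound, and lose at most a factor $C\log^2(2n)$ in three dimensions.

The construction uses the eigenvectors and has large constants, so we claim no saving in set-up time and report no computations. Three questions remain open:

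- whether the loss for connected aggregates in three dimensions can be bounded independently of $n$;
- what the correct power of $1/\varepsilon$ is, between $1$ and $4$;
- whether aggregates of this quality can be found at a cost comparable to a few multigrid cycles.

## References

1. C. Ye, S. Fu, E. T. Chung, J. Huang, An efficient multiscale multigrid preconditioner for Darcy flow in high-contrast media, arXiv:2403.19342 (2024).
2. J. Galvis, Y. Efendiev, Domain decomposition preconditioners for multiscale flows in high-contrast media, Multiscale Model. Simul. 8 (2010).
3. N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, R. Scheichl, Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps, Numer. Math. 126 (2014).
4. P. Bastian, R. Scheichl, L. Seelinger, A. Strehlow, Multilevel spectral domain decomposition, arXiv:2106.06404 (2021).
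5. J. Xu, L. Zikatanov, Algebraic multigrid methods, Acta Numer. 26 (2017).
6. A. Napov, Y. Notay, An algebraic multigrid method with guaranteed convergence rate, SIAM J. Sci. Comput. 34 (2012).
7. W. Zhong, S. Fu, X. Zhong, A massively parallel three-grid multiscale preconditioner on GPUs for high-contrast flow problems, arXiv:2612.13407 (2026).
8. T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, L. Trevisan, Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap, arXiv:1301.5584 (2013).
9. J. R. Lee, S. Oveis Gharan, L. Trevisan, Multi-way spectral partitioning and higher-order Cheeger inequalities, arXiv:1111.1055 (2011).
10. S. Oveis Gharan, L. Trevisan, Partitioning into expanders, Proc. SODA (2014).
11. A. K. Sinop, How to round subspaces: a new spectral clustering algorithm, arXiv:1503.00827 (2015).
12. R. R. Mettu, C. G. Plaxton, The online median problem, SIAM J. Comput. 32 (2003).
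13. M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler, Facility location in sublinear time, Proc. ICALP (2005).
14. P. Klein, S. A. Plotkin, S. Rao, Excluded minors, network decomposition, and multicommodity flow, Proc. STOC (1993).
15. Y. Bartal, Probabilistic approximation of metric spaces and its algorithmic applications, Proc. FOCS (1996).
16. J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012).
17. M. K. de Carli Silva, N. J. A. Harvey, C. M. Sato, Sparse sums of positive semidefinite matrices, ACM Trans. Algorithms 12 (2016).
18. Z. Allen-Zhu, Z. Liao, L. Orecchia, Spectral sparsification and regret minimization beyond matrix multiplicative updates, Proc. STOC (2015).
19. P. Diaconis, D. Stroock, Geometric bounds for eigenvalues of Markov chains, Ann. Appl. Probab. 1 (1991).
20. D. A. Spielman, N. Srivastava, An elementary proof of the restricted invertibility theorem, Israel J. Math. 190 (2012).
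21. V. Reis, T. Rothvoss, Linear size sparsifier and the geometry of the operator norm ball, Proc. SODA (2020).
22. L. C. Lau, R. Wang, H. Zhou, Spectral sparsification by deterministic discrepancy walk, Proc. SOSA (2025).
23. J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, A. Vetta, (Almost) tight bounds and existence theorems for single-commodity confluent flows, J. ACM 54 (2007).
24. R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press (2014).
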